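\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\DeclareMathOperator{\Haf}{Haf}
\DeclareMathOperator{\Var}{Var}
\newcommand{\eps}{\epsilon}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\begin{document}

\title{A Short Proof of Efficient Classical Sampling from Gaussian Boson Sampling Distributions on Dense Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gaussian Boson Sampling (GBS) on a graph selects a vertex set with a weight given by its squared Hafnian. Zhang et al.\ studied graphs obtained from a complete or complete bipartite graph by deleting boundedly many edges at each vertex. They showed that on these graphs a double-loop Glauber dynamics mixes in polynomial time, and that the GBS distribution can be sampled in polynomial time. We give a short, self-contained proof of both statements. Sampling needs no Markov chain: a sample for the complete graph avoids all deleted edges with constant probability, so rejection gives an exact sample in linear expected time. Mixing follows from the same estimate and a greedy rule that turns any matching into a maximum one. The bipartite and non-bipartite cases are treated together, and the resulting exponents are smaller than the original ones and do not depend on the number of deleted edges.
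\end{abstract}

\maketitle

\section{Introduction}

Gaussian Boson Sampling (GBS) is a photonic model of computation whose output probabilities are Hafnians~\cite{hamilton}. When a graph is encoded in the device~\cite{bradler}, the collision-free outcomes are vertex sets, weighted by the squared number of perfect matchings that they induce. This has motivated GBS heuristics for finding dense subgraphs~\cite{arrazola}, and it raises the question of whether a classical algorithm can produce the same samples.

Zhang, Zhou, Wang, Wang, Yang, Yang, Xue, and Li~\cite{zhang} gave a positive answer for very dense graphs. They introduced the double-loop Glauber dynamics, bounded its mixing time (Theorems~2 and~3 there), and deduced polynomial-time sampling (Theorems~4 and~5 there). Their analysis splits the symmetric difference of two matchings into paths and cycles, sorts these into three classes, and averages over a restricted family of orderings and starting vertices. It then uses theorems of Hall and Ore to leave the complete graph, and the perfect matching samplers of Refs.~\cite{js,jsv} to run the inner loop.

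Anand et al.~\cite{anand} later found a shorter proof of polynomial-time sampling, which works for every graph. It regards two matchings with the same vertex set as one perfect matching of $G\,\square\,K_2$, a correspondence that also appears in Ref.~\cite{duality}. It relies on the Jerrum--Sinclair sampling theorem~\cite{js} and the Heilmann--Lieb log-concavity theorem~\cite{hl}, and it does not address the mixing of the double-loop dynamics. An approximation scheme for counting perfect matchings in arbitrary graphs has also been announced~\cite{openai,liumeng}.

In this work, we prove all four theorems of Ref.~\cite{zhang} without any of these tools. The starting point is that deleting boundedly many edges at each vertex changes every large Hafnian by only a constant factor. The sampling theorems follow at once by rejection, with no appeal to an outside result. For the mixing theorems, we insert the edges of a random maximum matching greedily, so no symmetric difference has to be decomposed. The only result that we quote is the textbook bound on the mixing time in terms of the spectral gap.

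Several ingredients are borrowed. The Hafnian estimate is an instance of the standard switching method, and much finer estimates of this kind are known~\cite{granet,yi}. Rejecting samples from a more symmetric model is familiar from the configuration model~\cite{bollobas}. Bounding a variance along random paths is the method of Refs.~\cite{ds,sinclair}. From Ref.~\cite{zhang} we keep the idea of computing congestion on the complete graph by symmetry, using paths whose matchings have controlled size. Our contributions are the direct sampler, the greedy paths, and the reduction of both results to one constant-factor estimate.

Section~\ref{sec:gbs} fixes the notation. Section~\ref{sec:rej} presents the sampler, and Section~\ref{sec:dl} presents the mixing bound. Complete proofs are in the Supplementary Information.

\section{Results}

\subsection{Gaussian Boson Sampling on dense graphs}\label{sec:gbs}

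Let $G=(V,E)$ be a simple graph with at least one edge. For $S\subseteq V$, let $\Haf(S)$ be the number of perfect matchings of $G[S]$, with $\Haf(\varnothing)=1$. For a fugacity $\lambda>0$, the GBS distribution is
\begin{align}
\nu(S)=\frac{\lambda^{|S|}\Haf^2(S)}{Z},
\end{align}
where $Z$ is the normalizing constant. Here $\lambda=c^2$, where $c$ is the factor by which the adjacency matrix is rescaled in the device.

Throughout, the \emph{host} $H$ is either $K_{m,n}$ with $m\ge n$, or $K_{2n}$. In both cases a maximum matching of $H$ has $n$ edges. Let $\xi\geq 0$ be an integer. A spanning subgraph $G$ of $H$ is \emph{$\xi$-dense} if every vertex lies on at most $\xi$ \emph{missing} edges, meaning edges of $H$ that are not in $G$. This includes the graphs in all four theorems of Ref.~\cite{zhang}.

A $k$-matching is a matching with $k$ edges, and $V(M)$ is the set of vertices covered by $M$. Let $N_k$ be the number of $k$-matchings of $H$. For such a matching $M$, let $h_k$ be the number of perfect matchings of $H[V(M)]$, and let $u_k$ be the number of edges of $H$ that avoid $V(M)$. With $d$ the maximum degree of $H$ and $r=u_{n-1}$, we have
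\begin{align*}
\begin{array}{c|cc}
 & K_{m,n} & K_{2n}\\ \hline
h_k & k! & (2k-1)!!\\
u_k & (n-k)(m-k) & (n-k)(2n-2k-1)\\
d & m & 2n-1\\
r & m-n+1 & 1
\end{array}
\end{align*}
The host has $nd$ edges, and $(k+1)N_{k+1}=u_kN_k$. Define a distribution on the matchings of $H$, and the law of its size, by
\begin{align}
\bar\pi(M)=\frac{\lambda^{2|M|}h_{|M|}}{\bar Z},\qquad
p_k=\frac{N_k\lambda^{2k}h_k}{\bar Z},
\end{align}
where $\bar Z$ is the normalizing constant.

In running times, the adjacency matrix is stored in memory. An arithmetic operation, a uniform random choice, and a biased coin each cost one unit. Errors are measured in total variation distance, and $0<\eps\le 1/2$.

\subsection{Rejection sampling from the complete graph}\label{sec:rej}

The quantity $\Haf^2(S)$ counts ordered pairs of perfect matchings of $G[S]$. In the host, such pairs can be generated by shuffling vertices. Algorithm~\ref{algo:rej} keeps the first pair that contains no missing edge.

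\begin{algorithm}[h]
\KwIn{A $\xi$-dense graph $G$ with host $H$, and $\lambda>0$.}
\KwOut{A vertex set with distribution $\nu$.}
\Repeat{$M\cup M'\subseteq E$}{
Draw $k\in\{0,\dots,n\}$ with probability $p_k$\;
Draw a uniform $k$-matching $M$ of $H$\;
Draw a uniform perfect matching $M'$ of $H[V(M)]$\;
}
Output $V(M)$\;
\caption{Rejection Sampling from the Host}\label{algo:rej}
\end{algorithm}

Ref.~\cite{zhang} considered and set aside a different rejection scheme, which waits until two independent vertex sets coincide and may take exponentially long. Here the two vertex sets agree by construction, and a trial succeeds with constant probability.

\begin{theorem}\label{thm:sample}
Let $G$ be $\xi$-dense and let $\lambda>0$. An exact sample from $\nu$ can be drawn in expected time $O(|V|)$. A sample with error at most $\eps$ can be drawn in worst-case time $O(|V|\log\eps^{-1})$. The implied constants depend only on $\xi$.
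\end{theorem}

This implies Theorems~4 and~5 of Ref.~\cite{zhang}. Those theorems assume $\lambda>1/4$ and give the bounds $\tilde O(m^2n^{2\xi+15}\log^2\eps^{-1})$ for bipartite graphs and $\tilde O(n^{2\xi+20}\log^3\eps^{-1})$ for non-bipartite graphs.

\subsection{Double-loop Glauber dynamics}\label{sec:dl}

The dynamics of Ref.~\cite{zhang} is a Markov chain $P$ on the matchings of $G$. One step is shown in Algorithm~\ref{algo:dl}.

\begin{algorithm}[h]
\KwIn{A matching $X$ of $G$.}
Draw $e\in E$ uniformly\;
\uIf{$e$ avoids $V(X)$}{
Add $e$ to $X$ with probability $\lambda^2/(1+\lambda^2)$\;}
\ElseIf{$e\in X$}{
Draw a uniform perfect matching $X'$ of $G[V(X)]$\;
If $e\in X'$, delete $e$ from $X$ with probability $1/(1+\lambda^2)$\;}
\caption{One Step of the Double-loop Dynamics~\cite{zhang}}\label{algo:dl}
\end{algorithm}

A \emph{transition} of a graph is a pair $(M,e)$ consisting of a matching and an edge that avoids $V(M)$. We view it as an undirected link between $M$ and $M+e$, and call $|M|$ its \emph{level}. For a transition of $G$,
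\begin{align}
P(M,M+e)&=\frac{\lambda^2}{(1+\lambda^2)|E|},\label{eq:up}\\
P(M+e,M)&=\frac{1}{(1+\lambda^2)|E|}\cdot\frac{\Haf(V(M))}{\Haf(V(M+e))},\label{eq:down}
\end{align}
since $\Haf(V(M))$ counts the perfect matchings of $G[V(M+e)]$ that contain $e$. The chain is therefore irreducible, and it is reversible with respect to
\begin{align}
\pi(X)=\frac{\lambda^{2|X|}\Haf(V(X))}{Z}.
\end{align}
If $X$ has distribution $\pi$, then $V(X)$ has distribution $\nu$. Let $\tmix(\eps)$ be the least $t$ such that, from every initial state, the law of the chain after $t$ steps is within $\eps$ of $\pi$.

\begin{theorem}\label{thm:mix}
Fix $\xi$ and $\lambda>0$. On every $\xi$-dense graph, the double-loop Glauber dynamics satisfies
\begin{align}
\tmix(\eps)=O\big(n^3dr\,(n\log|V|+\log\eps^{-1})\big).
\end{align}
In particular, $\tmix(1/4)$ is $\tilde O(m^2n^4)$ for the host $K_{m,n}$ and $\tilde O(n^5)$ for the host $K_{2n}$.
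\end{theorem}

This implies Theorems~2 and~3 of Ref.~\cite{zhang}, which assume $\lambda>1/4$ and give $\tilde O(m^2n^{2\xi+4})$ and $\tilde O(n^{2\xi+6})$, respectively.

The proof joins a matching $X$ drawn from $\bar\pi$ to a uniform maximum matching $Y$ of the host. It repeatedly inserts an edge of $Y$ that has the fewest conflicts. This path never falls far below its initial size, and symmetry spreads it evenly over the transitions of each level. It also stays inside $X\cup Y$, so it is a path in $G$ whenever its two ends are matchings of $G$.

The inner loop can be run by rejection as well. Hence the sampling theorems of Ref.~\cite{zhang} also hold when the sampler is required to be the double-loop algorithm itself.

\begin{corollary}\label{cor:loop}
Fix $\xi$ and $\lambda>0$. On $\xi$-dense graphs, the double-loop dynamics can be implemented so as to sample from $\nu$ with error at most $\eps$ in time $\tilde O(m^2n^5\log^2\eps^{-1})$ for the host $K_{m,n}$, and $\tilde O(n^6\log^2\eps^{-1})$ for the host $K_{2n}$.
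\end{corollary}

\section{Discussion}

Under the density hypothesis of Ref.~\cite{zhang}, the GBS distribution is that of the complete graph conditioned on an event of constant probability. This fact is the whole of our sampling proof, and it is also what carries the mixing bound from the host to $G$. The argument has the following limitations.
\begin{itemize}
\item Our bound on the number of trials is exponential in $\xi$. For general graphs one should use the algorithm of Ref.~\cite{anand}, whose theorem we do not reprove.
\item The double-loop dynamics mixes exponentially slowly on some sparse graphs~\cite{zhang}. Our method does not decide what happens when each vertex misses a constant fraction of its edges.
\item The constant in Theorem~\ref{thm:mix} depends on $\lambda$, unlike the one in Theorem~\ref{thm:sample}. We do not claim that the exponents in Theorem~\ref{thm:mix} are optimal.
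\end{itemize}

\onecolumngrid
\newpage
\renewcommand{\appendixname}{Supplementary Note}
\appendix
\renewcommand{\thesection}{\arabic{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\counterwithout{equation}{section}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\section*{Supplementary Information}

Supplementary Note~\ref{app:compare} compares $G$ with its host. Supplementary Note~\ref{app:sample} proves Theorem~\ref{thm:sample}. Supplementary Note~\ref{app:mix} proves Theorem~\ref{thm:mix} and Corollary~\ref{cor:loop}. Throughout, $G$ is $\xi$-dense and
\begin{align*}
\alpha=\tfrac12e^{-4\xi},\qquad \beta=\frac{e^{-2\xi}}{(8\xi+1)!!},\qquad d_0=4\xi(4\xi+1).
\end{align*}
Since $|V|\le 2d$, only finitely many graphs have $d<d_0$. They will affect only the implied constants.

\section{Comparison with the Complete Graph}\label{app:compare}

\begin{lemma}\label{lem:compare}
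Let $0\le k\le n$.
\begin{enumerate}
\item[(a)] Every $k$-matching $X$ of $G$ satisfies $\beta h_k\le\Haf(V(X))\le h_k$.
\item[(b)] Let $M$ be a uniform $k$-matching of $H$, and let $M'$ be a uniform perfect matching of $H[V(M)]$. If $d\ge d_0$, then $\Pr[M\cup M'\subseteq E]\ge\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $k\ge4\xi+2$, and let $S$ be the vertex set of a $k$-matching of $H$. At most $\xi k$ edges are missing inside $S$. Restore them one at a time, and let $F$ be the graph on $S$ just before the edge $uv$ is restored.

Each new perfect matching consists of $uv$ and a perfect matching $L$ of $F-u-v$. Write each of the $k-1$ edges of $L$ as $xy$, in a fixed order for which $ux$ and $vy$ are edges of $H$. For at least $k-1-2\xi\ge k/2$ of these edges, both $ux$ and $vy$ belong to $F$. In that case $L-xy+ux+vy$ is a perfect matching of $F$. It determines $L$ and $xy$, because $x$ and $y$ are the partners of $u$ and $v$.

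Thus restoring $uv$ multiplies the number of perfect matchings by at most $1+2/k$, and
\begin{align*}
h_k\le(1+2/k)^{\xi k}\Haf(S)\le e^{2\xi}\Haf(S).
\end{align*}
This gives (a). It also gives (b), since given $V(M)=S$, the matchings $M$ and $M'$ are independent uniform perfect matchings of $H[S]$.

Now suppose that $k\le4\xi+1$. Then (a) holds because $1\le\Haf(V(X))\le h_k\le(8\xi+1)!!$. For (b), each of $M$ and $M'$ is a uniform $k$-matching of $H$, so it contains a given edge of $H$ with probability $k/(nd)$. At most $\xi n$ edges are missing. The probability that $M\cup M'$ contains one of them is therefore at most $2\xi k/d\le1/2$.
\end{proof}

\section{Exact Sampling}\label{app:sample}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
If $d<d_0$, tabulate $\nu$ in constant time. Otherwise, run Algorithm~\ref{algo:rej}.

One trial proposes a given pair $(M,M')$ of $k$-matchings on a vertex set $S$ with probability $p_k/(N_kh_k)=\lambda^{|S|}/\bar Z$. Exactly $\Haf^2(S)$ of the pairs on $S$ are accepted. So the trial outputs $S$ with probability $\lambda^{|S|}\Haf^2(S)/\bar Z$, and an accepted sample has distribution $\nu$. Summing over $S$ shows that the acceptance probability is $Z/\bar Z$. By Lemma~\ref{lem:compare}(b),
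\begin{align}\label{eq:Z}
\alpha\le Z/\bar Z\le1.
\end{align}

The numbers $p_k$ are computed in $O(n)$ operations from $(k+1)N_{k+1}=u_kN_k$. A trial takes time $O(|V|)$: draw $k$, obtain $M$ by shuffling the vertices and pairing them off, and obtain $M'$ by doing the same on $V(M)$. In the bipartite case the two sides are shuffled separately. The expected number of trials is at most $1/\alpha$. Stopping after $\lceil\alpha^{-1}\ln\eps^{-1}\rceil$ trials, with an arbitrary output if all of them fail, causes an error of at most $\eps$.
\end{proof}

\section{Polynomial Mixing Time}\label{app:mix}

\subsection{Greedy Paths}

Let $X$ be a matching of $H$, and let $Y$ be an $n$-matching of $H$. The \emph{greedy path} from $X$ to $Y$ starts at $M=X$ and repeats the following round until $M=Y$.
\begin{quote}
Among the edges of $Y\setminus M$ that meet the fewest edges of $M$, choose one, $e$, uniformly. Delete the edges of $M$ that meet $e$, one at a time in uniformly random order. Then add $e$.
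\end{quote}
Since $Y$ is a maximum matching, $Y\setminus M$ is nonempty whenever $M\ne Y$. An edge of $Y$ is never deleted, and an edge outside $Y$ is never added. So there are at most $n$ rounds and at most $3n$ steps, no transition is used twice, and every matching on the path is a subset of $X\cup Y$.

\begin{lemma}\label{lem:load}
Let $X$ have distribution $\bar\pi$, and let $Y$ be an independent uniform $n$-matching of $H$. For every transition $(M,e)$ of $H$, the probability $q(M,e)$ that the greedy path uses it satisfies
\begin{align*}
q(M,e)\le Cnr\,\bar\pi(M),\qquad\text{where } C=6\lambda^2(1+2\lambda^2)e^{2/\lambda}.
\end{align*}
\end{lemma}

\begin{proof}
We first estimate the law of $|X|$. The ratio $h_{k+1}/h_k$ is $k+1$ or $2k+1$, so $\lambda^2u_k\le p_{k+1}/p_k\le2\lambda^2u_k$. Since $u_k\ge(n-k)^2$, we get $p_{k-i}\le p_k\lambda^{-2i}/(i!)^2$. Summing over $i$ gives
\begin{align}\label{eq:tail}
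\Pr[\,|X|\le k\,]\le e^{2/\lambda}p_k\qquad(0\le k\le n).
\end{align}

Next, we show that the path cannot drop far. If a round starts with fewer than $n$ edges, then $Y$ covers some vertex that is currently uncovered, and the edge of $Y$ at that vertex meets at most one current edge. Such a round deletes at most one edge before adding one. A round that starts with $n$ edges deletes at most two before adding one. Hence every round starts with at least $\min\{|X|,n-1\}$ edges, and every matching on the path has at least $\min\{|X|,n-1\}-1$ edges.

Let $k=|M|$, and let $A$ be the event that the path visits a $k$-matching. If $k\ne n-2$, then $A$ implies $|X|\le k+1$; for $k=n-1$ this is automatic. So Eq.~\eqref{eq:tail} gives
\begin{align*}
\Pr[A]&\le e^{2/\lambda}p_{k+1}\le2\lambda^2e^{2/\lambda}\,u_kp_k &&\text{if }k\ne n-2,\\
\Pr[A]&\le e^{2/\lambda}p_{n}\le4\lambda^4e^{2/\lambda}\,r\,u_kp_k &&\text{if }k=n-2.
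\end{align*}

Finally, the law of the path is invariant under the automorphisms of $H$, and these act transitively on the $N_ku_k$ transitions of level $k$. So $q$ takes the same value on all of these transitions. The path uses at most $3n$ of them, and it uses none unless $A$ occurs. Therefore
\begin{align*}
N_ku_k\,q(M,e)\le3n\Pr[A]\le Cnr\,u_kp_k.
\end{align*}
The claim follows because $p_k=N_k\bar\pi(M)$.
\end{proof}

\subsection{Spectral Gap}

For a finite irreducible chain $P$ that is reversible with respect to $\pi$, let
\begin{align*}
\mathcal E(f)=\tfrac12\sum_{X,X'}\pi(X)P(X,X')\big(f(X)-f(X')\big)^2.
\end{align*}
We use the following standard bound~\cite{lp}. If the eigenvalues of $P$ are nonnegative and $\Var_\pi f\le\tau\,\mathcal E(f)$ for all real functions $f$, then
\begin{align}\label{eq:standard}
\tmix(\eps)\le\Big\lceil\tau\ln\frac1{\eps\,\pi_{\min}}\Big\rceil,\qquad\text{where }\pi_{\min}=\min_X\pi(X).
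\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
The matrix $P$ is the average of the matrices $P_e$ obtained by fixing the edge $e$ in Algorithm~\ref{algo:dl}. Each $P_e$ is reversible with respect to $\pi$. It consists of $1\times1$ blocks and of $2\times2$ blocks on pairs $\{M,M+e\}$. In a $2\times 2$ block, the off-diagonal entries are $a=\lambda^2/(1+\lambda^2)$ and some $b\le1/(1+\lambda^2)$, so the eigenvalues are $1$ and $1-a-b\ge0$. Thus each $P_e$, and hence $P$, is positive semidefinite on $L^2(\pi)$.

Each of the finitely many graphs with $d<d_0$ has a finite $\tau$ by irreducibility, so we may assume $d\ge d_0$. Lemma~\ref{lem:compare}(a) and Eq.~\eqref{eq:Z} then give
\begin{align}\label{eq:sandwich}
\beta\,\bar\pi(M)\le\pi(M)\le\alpha^{-1}\bar\pi(M)\qquad\text{for every matching $M$ of $G$.}
\end{align}

Let $f$ be a real function on the matchings of $G$, and take $X$ and $Y$ as in Lemma~\ref{lem:load}. For every real number $y$,
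\begin{align*}
\Var_\pi f\le\sum_M\pi(M)\big(f(M)-y\big)^2.
\end{align*}
Put $y=f(Y)$ and average over $Y$ conditioned on $Y\subseteq E$. This event has probability at least $\alpha$ by Lemma~\ref{lem:compare}(b). Together with the upper bound in Eq.~\eqref{eq:sandwich}, this yields
\begin{align*}
\Var_\pi f\le\alpha^{-2}\,\mathbb E\Big[\big(f(X)-f(Y)\big)^2;\ X\cup Y\subseteq E\Big].
\end{align*}
On the event $X\cup Y\subseteq E$, the greedy path consists of at most $3n$ distinct transitions of $G$. Apply the Cauchy--Schwarz inequality along the path, then Lemma~\ref{lem:load} and the lower bound in Eq.~\eqref{eq:sandwich}, and then Eq.~\eqref{eq:up}. With sums taken over the transitions of $G$,
\begin{align*}
\Var_\pi f
&\le\frac{3n}{\alpha^2}\sum_{(M,e)}q(M,e)\big(f(M+e)-f(M)\big)^2\\
&\le\frac{3Cn^2r}{\alpha^2\beta}\sum_{(M,e)}\pi(M)\big(f(M+e)-f(M)\big)^2
=\frac{3Cn^2r}{\alpha^2\beta}\cdot\frac{(1+\lambda^2)|E|}{\lambda^2}\,\mathcal E(f).
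\end{align*}
Since $|E|\le nd$, we can take $\tau=O(n^3dr)$.

The graph $G$ has at most $(nd+1)^n$ matchings, and $Z$ is a sum over pairs of matchings. So $Z\le\max\{1,\lambda\}^{2n}(nd+1)^{2n}$. Also $\pi_{\min}\ge\min\{1,\lambda\}^{2n}/Z$. Hence $\ln\pi_{\min}^{-1}=O(n\log|V|)$, and Eq.~\eqref{eq:standard} completes the proof.
\end{proof}

\subsection{The Inner Loop}

\begin{proof}[Proof of Corollary~\ref{cor:loop}]
Let $T$ be the bound of Theorem~\ref{thm:mix} for error $\eps/2$. Run the chain for $T$ steps from the empty matching, and output the set of covered vertices.

To draw $X'$ in Algorithm~\ref{algo:dl}, draw uniform perfect matchings of $H[V(X)]$ until one of them lies in $G$. The result is exactly uniform. An attempt takes time $O(n)$ and succeeds with probability at least $\beta$, by Lemma~\ref{lem:compare}(a). Allow $\lceil\beta^{-1}\ln(2T/\eps)\rceil$ attempts in each step, and leave $X$ unchanged if all of them fail.

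With probability at least $1-\eps/2$, no step runs out of attempts, so the total error is at most $\eps$. The running time is $O(Tn\log(T/\eps))$, which gives the stated bounds.
\end{proof}

\end{document}
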